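\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cocoa}{\textsc{CoCoA}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{{\boldsymbol\alpha}}
\newcommand{\Dv}{{\boldsymbol\Delta}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\OA}{\mathcal{O}_A}
\newcommand{\OB}{\mathcal{O}_B}
\newcommand{\Gk}{\mathcal{G}_k}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\abar}{\overline{\av}}
\newcommand{\wbar}{\overline{\wv}}
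\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\avg}{avg}

\title{\cocoa Revisited: A Short Proof of Primal-Dual Convergence\\ with Inexact Local Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem on the \cocoa framework for distributed optimization bounds the duality gap by $\mathcal{O}(1/T)$ after $T$ rounds, for arbitrary inexact local solvers and without strong convexity. We give a short, self-contained proof with the original hypotheses and constants. It consists of a chain of four inequalities, an elementary integral, and a telescoping sum. One correction is unavoidable. The published statement evaluates the dual objective at the gradient taken at the averaged iterate. We recover that statement when the smooth term is quadratic, as for the lasso and support vector machines, and we show by a three-dimensional example that it is false in general. For every smooth convex term, the theorem holds with the average of the gradients as the dual point.
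\end{abstract}

\section{Introduction}

When a training set is spread over many machines, communication often dominates the running time. The \cocoa framework of \citet{smith2018} saves communication by letting each machine work on a local subproblem, with any solver and to whatever relative accuracy it can afford. Their main result (their Theorem~2, stated in general form as their Theorem~9) is that $\mathcal{O}(1/\epsilon)$ rounds bring the expected duality gap below $\epsilon$, even when the objective is not strongly convex.

The proof follows a template due to \citet{ssz2013} and \citet{ma2015}. Three lemmas first establish a recursion, using subgradients of conjugate functions and a residual term that is bounded separately. The recursion is then solved in phases. A geometric burn-in is followed by an induction with a tuned sequence of step sizes, and finally by a summation.

In this work we keep the final summation and shorten everything before it. The duality gap and the local subproblems can both be written in terms of one convex function that vanishes at the origin. In this notation the recursion takes four lines. The burn-in and the induction then turn out to be unnecessary: their published lengths are the two pieces of a single integral. The individual tools are classical, and Section~\ref{sec:related} credits them.

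\subsection{Contributions}

\paragraph{A short proof.}
We prove the $\mathcal{O}(1/T)$ bound for all admissible parameters, all data partitions and randomized solvers, with no loss in the constants (Theorem~\ref{thm:main}). The whole argument is in Appendices~\ref{app:identities}--\ref{app:main} and invokes no earlier convergence result. The linear rate under strong convexity follows from the same chain of inequalities.

\paragraph{A necessary correction.}
The published proof passes from the average of the gaps to the gap at the averaged iterate by Jensen's inequality. This is valid when the smooth term $f$ is quadratic, but in general the gap is not a convex function. We show that the conclusion itself can then fail, by a factor of order $\sqrt{T}$ (Proposition~\ref{prop:counter}). So for general $f$ we do not prove the statement as printed, because it is false. We prove the same bound for the average of the gaps and for the averaged primal-dual pair. The printed statement follows for quadratic $f$, and up to a factor independent of $T$ for the logistic loss.

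\section{Background and Setup}

We use the notation of \citet{smith2018}.

\subsection{Definitions}

The norm $\|\cdot\|$ is Euclidean, and $[x]_+:=\max\{x,0\}$. For a convex function $h$, we write $\dom h$ for the set where it is finite and $h^*(\vv):=\sup_\uv\{\vv^\top\uv-h(\uv)\}$ for its conjugate. We say that $h$ has \emph{$L$-bounded support} if $\|\uv\|\le L$ on $\dom h$, and that it is \emph{$\mu$-strongly convex} if $h-\frac\mu2\|\cdot\|^2$ is convex. It is \emph{$(1/\tau)$-smooth} if it is differentiable and
\[
h(\vv+\uv)\le h(\vv)+\nabla h(\vv)^\top\uv+\tfrac1{2\tau}\|\uv\|^2\qquad\text{for all }\uv,\vv .
\]

\subsection{Primal-Dual Setting}

Let $A\in\R^{m\times n}$, let $f:\R^m\to\R$ be convex and $(1/\tau)$-smooth, and let $g(\av)=\sum_{i=1}^n g_i(\alpha_i)$, where each $g_i:\R\to\R\cup\{+\infty\}$ is closed, convex and finite at $0$. The two objectives to be minimized are
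\[
\OA(\av):=f(A\av)+g(\av),\qquad \OB(\wv):=f^*(\wv)+g^*(-A^\top\wv).
\]
The duality gap of a pair $(\av,\wv)$ is $\OA(\av)+\OB(\wv)$. Each $\av$ determines a dual point, and hence a gap:
\[
\wv(\av):=\nabla f(A\av),\qquad G(\av):=\OA(\av)+\OB(\wv(\av)).
\]

\subsection{Data Partitioning}

Machine $k\in\{1,\dots,K\}$ holds the columns of $A$ indexed by $\Pk$. These sets partition $\{1,\dots,n\}$ and have sizes $n_k\geq1$. The vector $\dv_{[k]}$ agrees with $\dv\in\R^n$ on $\Pk$ and is zero elsewhere. We put
\[
\sigma_k:=\max_{\dv_{[k]}\ne\zero}\frac{\|A\dv_{[k]}\|^2}{\|\dv_{[k]}\|^2},\qquad
\sigma:=\sum_{k}\sigma_kn_k,\qquad \sigma_{\max}:=\max_k\sigma_k .
\]

\section{The \cocoa Method}

The method has two parameters, $\gamma\in(0,1]$ and $\sigma'>0$, which must satisfy
\begin{equation}\label{eq:safe}
\gamma\|A\dv\|^2\le\sigma'\sum_{k}\|A\dv_{[k]}\|^2\qquad\text{for all }\dv\in\R^n .
\end{equation}
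By the Cauchy--Schwarz inequality, $\sigma'=\gamma K$ is always allowed.

\paragraph{One round.}
Given the current point $\av$, machine $k$ computes an approximate minimizer $\Dv_{[k]}$ of
\[
\Gk(\dv_{[k]}):=\frac1Kf(A\av)+\wv(\av)^\top A\dv_{[k]}+\frac{\sigma'}{2\tau}\|A\dv_{[k]}\|^2+\sum_{i\in\Pk}g_i(\alpha_i+d_i).
\]
The next point is $\av^+:=\av+\gamma\Dv$, where $\Dv:=\sum_k\Dv_{[k]}$. Repeating this from $\av^{(0)}:=\zero$ gives the iterates $\av^{(t)}$. The local solvers may be randomized, and only the following is asked of them.

\begin{assumption}[$\Theta$-approximate solution]\label{asm}
There is $\Theta\in[0,1)$ such that, in every round and for every $k$, conditionally on the earlier rounds,
\[
\E\big[\Gk(\Dv_{[k]})\big]-\min\Gk\le\Theta\,\big(\Gk(\zero)-\min\Gk\big).
\]
\end{assumption}

\section{Convergence Analysis}\label{sec:analysis}

Condition~\eqref{eq:safe} and Assumption~\ref{asm} are in force from now on. We abbreviate
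\[
\theta:=\gamma(1-\Theta),\qquad e_t:=\E\big[\OA(\av^{(t)})\big]-\inf\OA,\qquad
q(\dv):=\frac{\sigma'}{2\tau}\sum_k\|A\dv_{[k]}\|^2 .
\]
Except in Theorem~\ref{thm:strong}, the $g_i$ have $L$-bounded support, and $C>0$ is any number with
\begin{equation}\label{eq:C}
q(\uv-\av)\le C/2\qquad\text{for all }\uv,\av\in\dom g .
\end{equation}
Since $\|A(\uv-\av)_{[k]}\|^2\le\sigma_kn_k(2L)^2$, one may take $C=4L^2\sigma\sigma'/\tau$. The results are stated here and proved in the appendices.

\subsection{Proof Strategy: One Function for the Gap and the Subproblems}

Fix $\av\in\dom g$. If $f$ is linearized at $A\av$ and $g$ is left alone, a step $\dv$ changes the objective by
\begin{equation}\label{eq:psi}
\psi(\dv):=\wv(\av)^\top A\dv+g(\av+\dv)-g(\av).
\end{equation}
The duality gap equals $-\inf\psi$, and the machines together approximately minimize $\psi+q$. Scaling a step by $s\in[0,1]$ keeps at least a fraction $s$ of its gain in $\psi$ and only a fraction $s^2$ of its cost in $q$. This gives our only lemma.

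\begin{lemma}\label{lem:step}
For every $\av\in\dom g$ and $s\in[0,1]$, one round started at $\av$ satisfies
\[
\E\big[\OA(\av)-\OA(\av^+)\big]\ge\theta\big(sG(\av)-Cs^2/2\big).
\]
\end{lemma}

The gap is at least the suboptimality, so the lemma bounds from below the speed at which $e_t$ falls. Integrating the reciprocal of this speed bounds the time needed to reach $\epsilon/2$. After that time only $\epsilon/2$ of decrease remains, so the same lemma forces the gaps to be small on average.

\subsection{Rates for General Convex $g_i$}

Given integers $T>T_0\ge0$, we write $\avg$ for the uniform average over $t=T_0,\dots,T-1$, and set
\[
\abar:=\avg\av^{(t)},\qquad \wbar:=\avg\wv(\av^{(t)}).
\]

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and suppose that
\begin{equation}\label{eq:T}
\theta\,T_0\ge\Big[\log\frac{2e_0}{C}\Big]_++\Big[\frac{4C}{\epsilon}-2\Big]_+,
\qquad
\theta\,(T-T_0)\ge\max\Big\{1,\frac C\epsilon\Big\}.
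\end{equation}
Then $e_t\le\epsilon/2$ for all $t\ge T_0$, and
\begin{equation}\label{eq:main}
\E\big[\OA(\abar)+\OB(\wbar)\big]\;\le\;\avg\E\big[G(\av^{(t)})\big]\;\le\;\epsilon .
\end{equation}
If $f$ is quadratic, then $\wbar=\wv(\abar)$, and so $\E[G(\abar)]\le\epsilon$.
\end{theorem}

For any $f$, the second inequality in~\eqref{eq:main} also gives a certificate of the form $(\av,\wv(\av))$. It suffices to take the iterate in the window with the smallest gap, or one chosen uniformly at random.

\subsubsection{The choice of dual point}

\citet{smith2018} assert $\E[G(\abar)]\le\epsilon$ for every smooth convex $f$. This fails already for one machine with an exact solver.

\begin{proposition}\label{prop:counter}
Let $A$ be the $3\times3$ identity, $K=\gamma=\sigma'=\tau=1$ and $\Theta=0$. Let $g$ be the indicator function of $[-1,1]\times[-1,\frac78]\times[-1,1]$. For every integer $N\ge1$ there is a convex $1$-smooth $f$ such that $e_0\le1$ and, for $T_0=N$ and $T=5N$,
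\[
G(\abar)\ge10^{-5}/\sqrt N .
\]
\end{proposition}

On these instances the requirements of their Theorems~2 and~9 hold with $t_0=0$ and $\epsilon=144/N$. (In the translation of Section~\ref{sec:recover}, those theorems have $C=36$ and $C=12$, respectively.) The asserted bound is therefore violated for large $N$.

\begin{remark}
The order $1/\sqrt N$ is the worst possible, by an argument of \citet{dunner2016}. Let $\gamma=1$ and $\epsilon\le C$, and assume~\eqref{eq:T}. By convexity, $\abar$ has expected suboptimality at most $\epsilon/2$. Lemma~\ref{lem:step}, applied at $\abar$ with exact solvers and $s=\sqrt{\epsilon/C}$, then gives $\E[G(\abar)]\le\sqrt{C\epsilon}$.
\end{remark}

\subsection{Rates for Strongly Convex $g_i$}

Under strong convexity, bounded support is not needed and the rate is linear.

\begin{theorem}\label{thm:strong}
Let every $g_i$ be $\mu$-strongly convex with $\mu>0$, and let $\kappa:=(\mu\tau+\sigma_{\max}\sigma')/(\theta\mu\tau)$. Then for all $T\ge0$,
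\[
e_T\le e_0\exp(-T/\kappa),\qquad \E\big[G(\av^{(T)})\big]\le\kappa\,e_0\exp(-T/\kappa).
\]
\end{theorem}

\subsection{Recovering the Published Constants}\label{sec:recover}

With $C=4L^2\sigma\sigma'/\tau$, Theorem~9 of \citet{smith2018} requires
\[
t_0\ge\Big[\Big\lceil\frac1\theta\log\frac{2e_0}C\Big\rceil\Big]_+,\quad
T_0\ge t_0+\frac2\theta\Big[\frac{2C}\epsilon-1\Big]_+,\quad
T\ge T_0+\max\Big\{\Big\lceil\frac1\theta\Big\rceil,\Big\lceil\frac C{\theta\epsilon}\Big\rceil\Big\}.
\]
Dropping the ceilings gives exactly~\eqref{eq:T}.

Their Theorem~2 takes $\gamma=1$, $\sigma'=K$, $n_k=n/K$ and columns of norm at most one. It also scales each $g_i^*$ by $1/n$, so that the support bound becomes $L/n$. Then $\sigma\le n^2/K$, and $C=4L^2/\tau$ satisfies~\eqref{eq:C}. The requirements of that theorem imply~\eqref{eq:T} for this $C$, with a factor $n/K\ge1$ to spare inside the logarithm.\footnote{In their Theorem~2 the sum defining $\abar$ is printed as starting at $T_0+1$, so its weights do not add up to one. We use the definition in their Theorem~9, from which their Theorem~2 is derived. Proposition~\ref{prop:counter} holds for both.}

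Theorem~\ref{thm:strong} gives the rate of their Theorem~11. Under the scaling above, $\mu$ becomes $n\mu$ and $\sigma_{\max}\sigma'\le n$, which gives the rate of their Theorem~3. We keep the initial suboptimality $e_0$ explicit where those statements print $n$ and $1$.

\section{Applications}

Theorem~\ref{thm:main} certifies the pair $(\abar,\wbar)$ for every smooth convex $f$. We now record what it says about the published pair $(\abar,\wv(\abar))$ in the two most common cases.

\subsection{Case I: Quadratic $f$}

The function $f$ is quadratic for the lasso, with the bounded support modification of \citet{smith2018}. It is also quadratic for every $L_2$-regularized problem solved in the dual, including the hinge and absolute deviation losses. Here the two pairs coincide, and we obtain the published guarantee unchanged.

\subsection{Case II: Logistic $f$}

In sparse logistic regression, $f(\vv)=\sum_j\phi_j(v_j)$ with $\phi_j(v)=\log(1+\exp(-b_jv))$ and $b_j=\pm1$. These functions satisfy $|\phi_j'''|\le\phi_j''$. This is enough for the published pair to keep the rate $\mathcal{O}(1/T)$.

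\begin{proposition}\label{prop:logistic}
Let $f(\vv)=\sum_j\phi_j(v_j)$ with $|\phi_j'''|\le\phi_j''$, and let $R$ bound $\|A(\uv-\av)\|_\infty$ for $\uv,\av\in\dom g$. Under~\eqref{eq:T}, we have $\E[G(\abar)]\le(1+R/2)\,\epsilon$.
\end{proposition}

\section{Related Work}\label{sec:related}

\paragraph{Primal-dual analyses.}
The closest proofs are those of \citet{ssz2013}, \citet{ma2015} and \citet{smith2018}. The same three phases reappear in the decentralized guarantee of \citet[Theorem~2]{he2018}. The inequality in Lemma~\ref{lem:step} is the one that \citet{smith2018} obtain from their Lemmas~1, 7 and~8, and our last summation follows theirs. \citet{dunner2016} give a short, algorithm-independent conversion from suboptimality to duality gap, which here would require $\mathcal{O}(1/\epsilon^2)$ rounds. \citet{wu2025} identify the dual update of ridge-regularized \cocoa with a proximal ADMM step. Their ergodic rates for ADMM assume exact steps or summable errors, in place of Assumption~\ref{asm}.

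\paragraph{Conditional gradient and inexact proximal methods.}
The identity $G=-\inf\psi$, the scaled trial step and the curvature constant $C$ come from the analysis of conditional gradient methods \citep{frank1956,jaggi2013,bach2015}. \citet{nesterov2013} bounds a proximal step by comparison with points on a segment. \citet{karimireddy2018} and \citet{lee2019} study approximate minimization of a composite model in general. In particular, \citet{lee2019} center the model at zero and write the accuracy condition as we do in~\eqref{eq:model}, and they prove rates for the suboptimality.

\paragraph{Drift arguments.}
Bounding a running time by the integral of a reciprocal speed is an old idea \citep{karp1988}. It is known as variable drift in the analysis of search heuristics (\citealp{johannsen2010}; \citealp[Theorem~3]{lengler2018}). What we observe is that this integral yields both terms of the published bound on $T_0$, with their constants.

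\paragraph{Averaging.}
Averaging the primal and dual sequences separately is also not new; see \citet{bach2015}, \citet{ssz2016} and \citet{he2018}. \citet{luner2024} show that averaging worsens the worst-case guarantees of gradient descent. We know of no earlier counterexample to the \cocoa theorem at $\wv(\abar)$.

\section{Discussion}

The primal-dual rate of \cocoa follows from one inequality about a single round, which is first integrated and then summed. Table~\ref{tab:compare} lists what this removes from the original argument. The proof uses separability of $g$ only across machines, so it also covers group penalties of bounded support when each group lies on one machine. In practice, if $f$ is not quadratic, an implementation that averages its iterates should also average the vectors $\wv(\av^{(t)})$, which it computes in any case.

\begin{table}[h]
\centering\small
\caption{The two proofs of the $\mathcal{O}(1/T)$ rate.}\label{tab:compare}
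\begin{tabular}{p{0.2\linewidth}p{0.42\linewidth}p{0.26\linewidth}}
\toprule
Step & \citet{smith2018} & This work\\
\midrule
One round & Three lemmas, using subgradients of $g_i^*$, a residual term, and the duality of Lipschitz continuity and bounded support & Two identities and four inequalities\\
\addlinespace
Reaching $\epsilon/2$ & Geometric burn-in, then an induction with a step-size schedule & One integral\\
\addlinespace
Averaging the gaps & Telescoping sum & The same sum\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Convergence Proofs}

\subsection{The Gap and the Subproblems in Terms of $\psi$}\label{app:identities}

Fix $\av\in\dom g$ and write $\wv=\wv(\av)$. The function $\psi$ in~\eqref{eq:psi} is convex and $\psi(\zero)=0$, so $\psi(s\dv)\le s\psi(\dv)$ for $s\in[0,1]$.

Since $\wv=\nabla f(A\av)$, we have $f(A\av)+f^*(\wv)=\wv^\top A\av$. By the definition of $g^*$,
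\begin{equation}\label{eq:gap}
G(\av)=\wv^\top A\av+g(\av)+\sup_\uv\big\{-\wv^\top A\uv-g(\uv)\big\}=-\inf\psi .
\end{equation}
Convexity of $f$ gives $\OA(\av+\dv)-\OA(\av)\ge\psi(\dv)$, and hence $G(\av)\ge\OA(\av)-\inf\OA$.

Next, $\sum_k\big(\Gk(\dv_{[k]})-\Gk(\zero)\big)=\psi(\dv)+q(\dv)$. Assumption~\ref{asm} can be rearranged as $\E[\Gk(\Dv_{[k]})]-\Gk(\zero)\le(1-\Theta)(\min\Gk-\Gk(\zero))$. Summing over $k$ gives
\begin{equation}\label{eq:model}
\E\big[\psi(\Dv)+q(\Dv)\big]\le(1-\Theta)\inf(\psi+q).
\end{equation}
In particular, $\av+\Dv$, and with it $\av^+$, lies in $\dom g$ almost surely.

\subsection{Proof of Lemma~\ref{lem:step}}

For any $\dv$ with $\av+\dv\in\dom g$,
\begin{align}
\E\big[\OA(\av^+)-\OA(\av)\big]
&\le\E\big[\psi(\gamma\Dv)+\tfrac{\gamma^2}{2\tau}\|A\Dv\|^2\big]&&\text{by smoothness of $f$}\notag\\
&\le\gamma\,\E\big[\psi(\Dv)+q(\Dv)\big]&&\text{by convexity and \eqref{eq:safe}}\notag\\
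&\le\theta\big(\psi(s\dv)+q(s\dv)\big)&&\text{by \eqref{eq:model}}\label{eq:chain}\\
&\le\theta\big(s\psi(\dv)+Cs^2/2\big)&&\text{by convexity and \eqref{eq:C}.}\notag
\end{align}
Take the infimum over $\dv$ and use~\eqref{eq:gap}.\qed

\subsection{Proof of the Main Convergence Result (Theorem~\ref{thm:main})}\label{app:main}

Let $G_t:=\E[G(\av^{(t)})]\ge e_t$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:rec}
e_t-e_{t+1}\ge\theta\big(sG_t-Cs^2/2\big)\qquad\text{for all }s\in[0,1].
\end{equation}
Taking $s=\min\{1,e_t/C\}$ gives $e_t-e_{t+1}\ge\theta h(e_t)\ge0$, where $h$ is the increasing function
\[
h(x):=\begin{cases}x^2/(2C),&0\le x\le C,\\ x-C/2,&x\ge C.\end{cases}
\]
If $e_{T_0}>\epsilon/2$, then
\[
\theta\,T_0\le\sum_{t<T_0}\frac{e_t-e_{t+1}}{h(e_t)}
\le\int_{e_{T_0}}^{e_0}\frac{dx}{h(x)}
<\int_{\epsilon/2}^{e_0}\frac{dx}{h(x)}
\le\Big[\frac{4C}\epsilon-2\Big]_++\Big[\log\frac{2e_0}C\Big]_+,
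\]
where the last two terms bound the parts of the integral below and above $C$. This contradicts~\eqref{eq:T}. Hence $e_t\le e_{T_0}\le\epsilon/2$ for all $t\ge T_0$.

Now take $s=1/(\theta(T-T_0))$, which is at most $\min\{1,\epsilon/C\}$ by~\eqref{eq:T}. Summing~\eqref{eq:rec} over $t=T_0,\dots,T-1$ gives
\[
\avg G_t\le e_{T_0}-e_T+Cs/2\le\epsilon .
\]
The first inequality in~\eqref{eq:main} is Jensen's inequality for $\OA$ and $\OB$. If $f$ is quadratic, the map $\wv(\cdot)$ is affine and commutes with averaging.\qed

\subsection{Proof for Strongly Convex $g_i$ (Theorem~\ref{thm:strong})}

The derivation of~\eqref{eq:chain} did not use bounded support. Now $\psi$ is $\mu$-strongly convex, so
\[
\psi(s\dv)+q(s\dv)\le s\psi(\dv)-\tfrac\mu2s(1-s)\|\dv\|^2+\tfrac{\sigma_{\max}\sigma'}{2\tau}s^2\|\dv\|^2 .
\]
The last two terms cancel for $s=\mu\tau/(\mu\tau+\sigma_{\max}\sigma')$. Taking the infimum over $\dv$ in~\eqref{eq:chain} gives $e_t-e_{t+1}\ge G_t/\kappa\ge e_t/\kappa$. Therefore $e_T\le(1-1/\kappa)^Te_0$ and $G_T\le\kappa e_T$.\qed

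\section{Proofs for the Dual Point $\wv(\abar)$}

Nothing in this appendix is needed for Theorems~\ref{thm:main} and~\ref{thm:strong}.

\subsection{Proof of Proposition~\ref{prop:counter}}

The iterates will follow a bent path in the plane $z=0$. The derivative of $f$ in the direction $z$ will vanish along the path, but not at its average.

\paragraph{The function.}
Put $c:=7/8$ and
\[
\Phi(x,y,z):=\tfrac14\big((x-1)^2+(y-1)^2+z^2\big)+\tfrac1{12}\sin(x-y)\sin(c-y)\sin z .
\]
The first term has Hessian $\frac12I$. The second derivative of the product of sines in a direction $\dv$ has absolute value at most $(|d_1-d_2|+|d_2|+|d_3|)^2\le6\|\dv\|^2$. Hence $0\preceq\nabla^2\Phi\preceq I$.

Let $\eta:=2(1-2^{-1/N})$. Since $\frac12\le2^{-a}\le1-\frac a2$ for $a\in[0,1]$, we have $1/N\le\eta\le1$. Define
\[
f(x,y,z):=\eta\,\Phi\big(x,y,z/\sqrt\eta\big).
\]
Its Hessian is $D(\nabla^2\Phi)D$ with $D=\operatorname{diag}(\sqrt\eta,\sqrt\eta,1)$, so $f$ is convex and $1$-smooth. Also $f(\zero)=\eta/2$ and $f\ge-\eta/12$, so $e_0\le1$.

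\paragraph{The iterates.}
With the stated parameters, one round projects $\av-\nabla f(\av)$ onto the box $\dom g$. We have
\begin{equation}\label{eq:grad}
\nabla f(x,y,0)=\Big(\tfrac\eta2(x-1),\ \tfrac\eta2(y-1),\ \tfrac{\sqrt\eta}{12}\sin(x-y)\sin(c-y)\Big).
\end{equation}
The third entry vanishes when $y=x$ or $y=c$. By induction on $t$,
\[
\av^{(t)}=(x_t,y_t,0),\qquad x_t=1-2^{-t/N},\qquad y_t=\min\{x_t,c\}.
\]

\paragraph{The gap.}
The differences $x_t-y_t$ and $c-y_t$ always lie in $[0,1]$. For $N\le t<2N$ we have $c-y_t\ge1/8$, and for $4N\le t<5N$ we have $x_t-y_t\ge1/16$. Each range is a quarter of the averaging window. So $\abar=(\bar x,\bar y,0)$ satisfies
\[
\tfrac1{32}\le c-\bar y\le1,\qquad \tfrac1{64}\le\bar x-\bar y\le1 .
\]
These bounds remain true if $\av^{(N)}$ is replaced by $\zero$ in the average, which covers the sum starting at $T_0+1$. The step $\dv=(0,0,-1)$ from $\abar$ stays in the box. By~\eqref{eq:gap}, \eqref{eq:grad} and the bound $\sin a\ge a/2$ on $[0,1]$,
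\[
G(\abar)\ge\partial_zf(\abar)\ge\frac{\sqrt\eta}{12\cdot128\cdot64}\ge\frac{10^{-5}}{\sqrt N}.
\]
This is the claimed bound.\qed

\subsection{Proof of Proposition~\ref{prop:logistic}}

Let $\vv^{(t)}:=A\av^{(t)}$ and $\overline\vv:=A\abar$. Both $\phi_j+\phi_j'$ and $\phi_j-\phi_j'$ are convex, so Jensen's inequality gives
\[
\big|\phi_j'(\bar v_j)-\avg\phi_j'(v^{(t)}_j)\big|\le\avg\phi_j(v^{(t)}_j)-\phi_j(\bar v_j).
\]
Summing over $j$ and adding $\avg g(\av^{(t)})-g(\abar)\ge0$ on the right, we find
\[
\delta:=\|\wv(\abar)-\wbar\|_1\le\avg\OA(\av^{(t)})-\OA(\abar).
\]
Hence $\E[\delta]\le\avg e_t\le\epsilon/2$. By~\eqref{eq:gap} and the definitions of $g^*$ and $f^*$,
\begin{align*}
G(\abar)&=\sup_{\uv\in\dom g}\big\{g(\abar)-g(\uv)+\wv(\abar)^\top A(\abar-\uv)\big\}\\
&\le g(\abar)+\wbar^\top A\abar+g^*(-A^\top\wbar)+R\delta
\;\le\;\OA(\abar)+\OB(\wbar)+R\delta .
\end{align*}
Take expectations and apply~\eqref{eq:main}.\qed

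\end{document}
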